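# A Short Proof that (k,l)-Local-Context Substitutable Grammars are Identifiable in the Limit with Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patey and Coste (2026) proved that each $(k,l)$-local-context substitutable language has a canonical $(k,l)$-step local-context grammar $G$. They also showed that $G$ is learned from positive examples in linear time, with a characteristic set of size at most $2(k+l)(\|G\|+1)\|G\|$.

In this paper, we give a short, self-contained proof of this result. All the grammars involved are subsets of one unambiguous grammar, and substitutability is applied once, to show that a partial derivation can always be completed inside the target language. The proof also lowers the data bound to $\|G\|^2$, whatever $k$, $l$ and the alphabet.

**Keywords:** Learnability, substitutable languages, canonical form, universal grammar, characteristic set

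## 1. Introduction

Identification in the limit with polynomial time and data (IPTD), due to de la Higuera (1997), asks for a fast learner that is correct as soon as its sample includes a small characteristic set. The data requirement is hard to meet for context-free grammars, since a small grammar may generate only exponentially long strings. This difficulty arises for the substitutable languages of Clark and Eyraud (2007). The data bounds of Yoshinaka (2008) and of Coste and Nicolas (2018), for the contextual and local variants of substitutability, accordingly involve the thickness of the grammar as well as its size.

Coste et al. (2012) combined these two variants in the $(k,l)$-local-context substitutable languages, for which Patey and Coste (2026) obtained canonical grammars, a linear-time learner and a data bound without thickness. Theirs is the only proof of this result that we know of. It runs through fourteen numbered statements. It characterizes each kind of rule, bounds the language of each nonterminal, and relates the learner to the target through an auxiliary normal form and an intermediate grammar. Substitutability is applied in four separate arguments. In related work, Kuriyama (2014, revised version, Theorem 3.4) obtains polynomial data for linear languages that are substitutable relative to a finite semigroup. That setting is more general, but its hypotheses are indexed by the factors of the sample, and the theorem gives neither the canonical grammar nor linear time.

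Our tools are known ones. Parsing every string in a universal linear grammar goes back to Takada (1988). Mäkinen (1996) and Sempere and García (2002) used reductions of this kind to learn from positive data, the latter for locally testable even linear languages. Taking the union of the features of the examples is the string extension learning of Heinz (2010), which generalizes the method of García and Vidal (1990). Characteristic sets with one string per rule, and soundness proofs by an invariant of derivations, appear in Clark and Eyraud (2007). The canonical grammar and the learner are those of Patey and Coste. The exchange of strings in our Lemma 5 and the cycle removal in our Lemma 8 also occur in their proof.

Our contribution is an invariant that makes most of the earlier argument unnecessary: *a sentential form that can be completed to a string of the target still can be after one more rule is applied*. This single statement shows both that the canonical grammar does not overgeneralize and that its rules are exactly those used in parsing the target. Canonicity and the correctness of the learner then become one chain of inclusions each. No result from the works above is assumed.

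## 2. Definitions and notations

We fix a finite nonempty alphabet $\Sigma$ and integers $k,l\ge 0$ with $k+l>0$. The learning criterion, in its form for positive examples, is the following.

**Definition 1 (IPTD)** *A class $\mathcal R$ of grammars is IPTD if some algorithm satisfies two conditions.*

- *On every finite sample $S$, it returns in time polynomial in $\|S\|$ a grammar of $\mathcal R$ whose language includes $S$.*
- *Every $G\in\mathcal R$ has a characteristic set $CS\subseteq L(G)$, of size polynomial in $\|G\|$, such that the returned grammar generates $L(G)$ whenever $CS\subseteq S\subseteq L(G)$.*

**Formal languages**

As in Patey and Coste (2026), languages and samples are subsets of $\Sigma^+$, the set of nonempty strings. The size of a finite set $S$ is $\|S\|=\sum_{w\in S}|w|$. We write $Sub(L)$ for the set of nonempty factors of strings of $L$, and $D_L(x)=\{(p,s): pxs\in L\}$ for the set of contexts of $x$.

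**Substitutable languages**

**Definition 2 ($(k,l)$-LCS)** *A language $L$ is $(k,l)$-local-context substitutable if $D_L(uxv)=D_L(uyv)$ whenever $u\in\Sigma^k$, $v\in\Sigma^l$, $x,y\in\Sigma^+$ and $uxv,uyv\in Sub(L)$.*

Equivalently, for all $u\in\Sigma^k$, $v\in\Sigma^l$, $x,y\in\Sigma^+$ and $p,s\in\Sigma^*$,

$$puxvs\in L \ \text{ and }\ uyv\in Sub(L)\quad\Longrightarrow\quad puyvs\in L. \tag{1}$$

**Context-free grammars**

All our grammars have the same start symbol $N_0$, so we identify a grammar with its set of rules. A grammar $G$ has $|G|$ rules, size $\|G\|=\sum_{A\to\beta\in G}(1+|\beta|)$ and language $L(G)$. A *sentential form* is a string of terminals and nonterminals derivable from $N_0$.

## 3. (k,l)-step local-context grammar

### 3.1. Definition

We begin with a grammar that contains all the others.

**Definition 3 (Universal step grammar)** *The grammar $U$ has the nonterminals $N_0$ and $N_{u,v}$, for $(u,v)\in\Sigma^k\times\Sigma^l$. For every nonterminal $A$, it has the rules*

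$$A\to y\quad(y\in\Sigma^+,\ |y|\le k+l),\qquad\qquad A\to uN_{u,v}v\quad(u\in\Sigma^k,\ v\in\Sigma^l).$$

Derivations and sentential forms are those of $U$ unless stated otherwise. For instance, with $k=l=1$,

$$N_0\Rightarrow aN_{a,b}\,b\Rightarrow abN_{b,a}\,ab\Rightarrow abcab .$$

From the shape of the rules, a sentential form is $N_0$, a terminal string, or a string $puN_{u,v}vs$ with $p,s\in\Sigma^*$.

Each nonterminal $A$ derives each $w\in\Sigma^+$ in exactly one way. Indeed, no nonterminal derives the empty string, so the first rule is forced. It is $A\to w$ if $|w|\le k+l$. Otherwise it is $A\to uN_{u,v}v$, where $w=uxv$, and the derivation continues with the shorter nonempty string $x$.

For $X\subseteq\Sigma^+$, let $R(X)$ be the set of rules used in the derivations of the strings of $X$ from $N_0$. Since these derivations are unique, every grammar $G\subseteq U$ satisfies

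$$X\subseteq L(G)\iff R(X)\subseteq G. \tag{2}$$

**Definition 4 ($(k,l)$-step local-context grammar)** *For any $X\subseteq\Sigma^+$, the grammar $\mathcal G(X)\subseteq U$ consists of:*

- *the rules of $R(X)$ with left side $N_0$;*
- *the rules $N_{u,v}\to\beta$ such that $N_{u,v}$ is a left side in $R(X)$, $\beta$ is a right side in $R(X)$, and $\beta\Rightarrow^* y$ for some $y\in\Sigma^+$ with $uyv\in Sub(X)$.*

This is the grammar $\mathcal G^{k,l}(X)$ of Patey and Coste (2026, Definition 4). Their step decomposition of $w$ is the derivation of $w$ in $U$: its contexts are the indices of the nonterminals, and its core is the last right side. Their four families of rules are our two items, each split according to whether the right side is terminal.

Every condition in Definition 4 persists when $X$ grows. Also, if $N_{u,v}\to\beta$ is used to derive $w\in X$, then $w=puyvs$ with $\beta\Rightarrow^*y$, so this rule is in $\mathcal G(X)$. Hence

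$$R(X)\subseteq\mathcal G(X)\subseteq\mathcal G(Y)\qquad\text{whenever } X\subseteq Y. \tag{3}$$

### 3.2. Canonicity

Let $L$ be a $(k,l)$-LCS language. Call a sentential form $\alpha$ *viable* if $\alpha\Rightarrow^*w$ for some $w\in L$. The next lemma is the only place where substitutability is applied.

**Lemma 5** *Applying a rule of $\mathcal G(L)$ to a viable form gives a viable form.*

**Proof** A rule $N_0\to\beta$ of $\mathcal G(L)$ is the first step in the derivation of a string of $L$, so $\beta$ is viable.

Any other rule $N_{u,v}\to\beta$ rewrites a form $puN_{u,v}vs$ into $pu\beta vs$. If the former is viable, then $puxvs\in L$ for some $x\in\Sigma^+$. Definition 4 provides $y\in\Sigma^+$ with $\beta\Rightarrow^*y$ and $uyv\in Sub(L)$. Then $pu\beta vs$ derives $puyvs$, which is in $L$ by (1). ■

**Theorem 6 (Canonicity)** *If $L$ is $(k,l)$-LCS, then:*

1. *$\mathcal G(L)=R(L)$;*
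2. *$\mathcal G(L)$ generates $L$;*
3. *if $X\subseteq\Sigma^+$ is any language such that $\mathcal G(X)$ generates $L$, then $\mathcal G(X)=\mathcal G(L)$.*

**Proof**

1. Take a rule of $\mathcal G(L)$. Its left side is a left side in $R(L)$, so it occurs in a viable form. Applying the rule there gives a viable form by Lemma 5, so the rule is used in the derivation of a string of $L$. Thus $\mathcal G(L)\subseteq R(L)$, and (3) gives equality.

2. By (2) and item 1, $L\subseteq L(\mathcal G(L))$. For the converse, if $L$ is empty then $\mathcal G(L)$ has no rules. Otherwise $N_0$ is viable, and by Lemma 5 so is everything derived from it in $\mathcal G(L)$. A viable terminal string belongs to $L$.

3. By (3) and (2), $X\subseteq L(\mathcal G(X))=L$. Using (3), item 1 and (2) in turn,
$$\mathcal G(X)\subseteq\mathcal G(L)=R(L)\subseteq\mathcal G(X).\qquad ■$$

## 4. Identification in the limit with polynomial time and data

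### 4.1. Algorithm

In our notation, the $(k,l)$-step learner of Patey and Coste (2026) reads as follows.

> **Algorithm 1.** Given a finite sample $S$, derive each of its strings in $U$ and return the set $R(S)$ of rules used.

**Lemma 7** *Algorithm 1 runs in time $O(\|S\|)$, with a constant independent of $k$ and $l$.*

**Proof** There is no need to build $U$: the forced rules for $w$ are read off by moving two pointers inwards from its ends. Each rule consumes at least one letter. Each letter is copied at most three times, once as a terminal and twice in the index of a nonterminal. Listing all the rules therefore takes time $O(\|S\|)$, and so does removing duplicates with a trie. ■

### 4.2. Characteristic set

Let $L$ be $(k,l)$-LCS and $G=\mathcal G(L)$. Since $G=R(L)$, we can choose for each rule $r\in G$ a shortest string $w_r\in L$ whose derivation uses $r$. Put $CS(G)=\{w_r: r\in G\}$, so that $G\subseteq R(CS(G))$.

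**Lemma 8** $\|CS(G)\|\le\|G\|^2$.

**Proof** Write the derivation of $w_r$ as a sequence $r_1,\dots,r_t$ of rules of $G$, and mark one occurrence of $r$. Suppose that $r_h=r_i=r_j$ with $h<i<j$. Each of the blocks $r_h,\dots,r_{i-1}$ and $r_i,\dots,r_{j-1}$ leads from a nonterminal back to itself, and one of them avoids the mark. Deleting that block leaves a derivation in $G$ that still uses $r$. Its result lies in $L(G)=L$, and is shorter than $w_r$ because every rule writes a letter. This contradicts the choice of $w_r$.

So no rule is used more than twice, and $|w_r|\le 2\|G\|$. Every rule has size at least $2$, so there are at most $|G|\le\|G\|/2$ strings $w_r$. ■

### 4.3. IPTD result

Let $\mathcal R$ be the class of $(k,l)$-step local-context grammars that generate $(k,l)$-LCS languages. By Theorem 6, its members are exactly the grammars $\mathcal G(L)$ with $L$ a $(k,l)$-LCS language.

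**Theorem 9** *On every finite sample $S$, Algorithm 1 returns in time $O(\|S\|)$ a grammar whose language includes $S$. For every $G\in\mathcal R$, it returns $G$ itself whenever $CS(G)\subseteq S\subseteq L(G)$, and $\|CS(G)\|\le\|G\|^2$. The class $\mathcal R$ is IPTD.*

**Proof** The bounds are Lemmas 7 and 8, and $S\subseteq L(R(S))$ follows from (2). If $CS(G)\subseteq S\subseteq L(G)$, then by Theorem 6

$$G\subseteq R(CS(G))\subseteq R(S)\subseteq R(L(G))=G,$$

so the output is $G$.

Definition 1 also asks that the output lie in $\mathcal R$ on all other samples. To ensure this, replace $R(S)$ by $\mathcal G(\Sigma^+)$ whenever $R(S)\notin\mathcal R$. Since $\Sigma^+$ satisfies (1), this grammar is in $\mathcal R$ and generates every nonempty string. Since $R(S)$ is a subset of the fixed finite set $U$, the test is a lookup in a fixed table, and the running time remains linear. ■

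Two consequences drawn by Patey and Coste follow at once. The theorem covers the $(k,l)$-local substitutable languages, in which $uxv,uyv\in Sub(L)$ implies $D_L(x)=D_L(y)$, because applying this equality to the context $(pu,vs)$ gives (1). The parameters may also be overestimated, because (1) for longer $u$ and $v$ follows by moving their extra letters into $x$ and $y$.

For fixed $\Sigma$, $k$ and $l$ the class $\mathcal R$ is finite, so the substance of the theorem lies in its explicit bounds. The following remarks, which are not needed for the proof, show how far these bounds can go.

**Remark 10 (Outputs outside the class)** The final replacement does not appear in Patey and Coste (2026), but a literal reading of Definition 1 requires some such step. For $k=l=1$ and $S=\{a^3,a^4\}$, the grammar $R(S)$ generates just $S$, whereas (1) would force $a^5$.

This step is the only one whose cost depends on $k$ and $l$, and no learner with outputs in $\mathcal R$ can be polynomial in these parameters too. Take $l=0$, $\Sigma=\{a,b\}$, $z=a^{k+1}$ and $S=\{z,za,zb\}$, of size $3k+5$. In a $(k,0)$-LCS language including $S$, these three strings are interchangeable, so the language includes $z\Sigma^*$. It thus contains $a^{2k}ua$ for every $u\in\Sigma^k$, and its grammar in $\mathcal R$ has at least $2^k$ rules.

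**Remark 11 (The exponent 2 is optimal over arbitrary alphabets)** Take $k=l=1$ and, over $3n$ distinct letters,

$$L_n=\{a_1\cdots a_n\,b_j\,c_n\cdots c_1 : 1\le j\le n\}.$$

Each letter has a fixed position, so a substitution as in (1) yields either the original string or the string from which $uyv$ was taken. Hence every subset of $L_n$ is $(1,1)$-LCS.

Let $C\subseteq L_n$ be a characteristic set of $L_n$ for any learner of the class. The language $C$ is also a target, and it includes its own characteristic set. On input $C$ the learner must therefore generate both $L_n$ and $C$, so $C=L_n$. Finally $\|\mathcal G(L_n)\|=\|R(L_n)\|=6n$, which gives $\|C\|=n(2n+1)>\|\mathcal G(L_n)\|^2/18$.

## 5. Conclusion and perspectives

We have reproved the canonicity and IPTD results of Patey and Coste (2026) from the uniqueness of derivations in $U$, one invariant and one cycle removal. The canonical grammar of a $(k,l)$-LCS language is the set of rules needed to parse it, and the learner succeeds exactly when the sample has used each of them.

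The analysis of Algorithm 1 relies only on the fact that $R(L)$ generates $L$. By (2), this holds for the language of every subset of $U$, including nonregular ones such as $\{a^ncb^n : n\ge 0\}$ for $k=l=1$. The role of local-context substitutability is to place the target in this larger family. It would be interesting to know which other distributional conditions preserve viability in a suitable unambiguous grammar, and whether quadratic data is still necessary over a fixed alphabet as $k$ and $l$ grow.
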